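\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,cite,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\noindent{\bf Proof.} }{\hfill$\square$\par}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\begin{frontmatter}
\title{Communication Load of Distributed Weighted Least-squares Estimation on General Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how much communication is needed for weighted least-squares (WLS) estimation in a network of $n$ nodes with self and edge measurements. The graph is known, but each node knows only its own measurements and their coefficients. Messages are real numbers computed by semialgebraic operations. The load of an algorithm is the largest expected number of messages on an edge, per problem solved. We introduce an isoperimetric ratio $\tau$ of the graph. For edge measurements with at most $p$ components, we give an algorithm that computes the exact estimates and error covariances with load $p^2\tau$, up to a polylogarithmic factor in $n$. We then prove that, when $p$ is at least a constant times $\log^3 n$, this is optimal up to such a factor on every connected graph. The lower bound also covers algorithms that only guarantee a fixed relative error below one, in the information norm, for all coefficient values. Scalar variables behave differently: relative error $\varepsilon$ is attainable on every connected graph with load $O(\log^5 n+\log^3 n\log(1/\varepsilon))$, whereas two-dimensional variables on a square grid need load $\Omega(\sqrt n)$.
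\end{abstract}
\end{frontmatter}

\section{Introduction}

Sensor networks, power grids and teams of vehicles estimate their states from measurements that involve one node or two neighbouring nodes \cite{barooah,marelli}. In a large network the weighted least-squares (WLS) estimate has to be computed by the nodes themselves, and the capacity of the links limits how often this can be done.

On an acyclic graph, the algorithm of Marelli and Fu \cite{marelli} finds the exact estimate from local data, with messages whose size does not depend on the size of the network. Yang, Zhang and Fu \cite{yang} showed that, for self and edge measurements, it is equivalent to Gaussian Belief Propagation (BP) \cite{weiss}. They proved that the information matrix for scalar variables is generalised diagonally dominant, deduced convergence on cyclic graphs, and conjectured similar behaviour for vector variables. Conditions for vector-valued Gaussian BP are studied in \cite{du,sui,watanabe}. These works analyse one iteration. They leave open what cycles and vector variables cost when the algorithm may be chosen freely. {\em Our aim is to determine this cost for each graph, over all algorithms.}

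Several other methods apply to cyclic graphs. Junction tree algorithms \cite{paskin} are exact, but their Gaussian messages have size quadratic in the treewidth. Finite-time methods based on minimal polynomials \cite{sundaram} can send order $n$ numbers over every edge. For scalar Laplacian systems, approximate solvers with an almost optimal number of rounds are given in \cite{forster,anag}. Kyng and Zhang \cite{kz} showed that equally fast sequential solvers for certain two-dimensional analogues of Laplacians would give fast solvers for all linear systems, which is conditional evidence of a gap between scalars and vectors. Lower bounds for real-valued messages go back to Abelson \cite{abelson}. Luo and Tsitsiklis \cite{luo} proved a quadratic two-party bound for an entry of a matrix inverse, for a restricted class of protocols.

We consider algorithms that know the graph, have only local access to coefficients and measurements, and exchange real numbers computed by semialgebraic operations. Their {\em load} is the largest expected number of messages on an edge, per problem solved. Errors are measured in the norm of the information matrix. Our contributions are the following.
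\begin{itemize}
\item We define a ratio $\tau(\G)$ in terms of the cuts of the graph $\G$. For edge measurements with at most $p$ components, we compute the exact estimates and error covariances with load $O(p^2\tau(\G)\log^9n)$.
\item We prove the lower bound $\Omega(p^2\tau(\G)/\log^6 n)$ on every connected graph, when $p$ is at least a constant times $\log^3n$. It holds for every algorithm that guarantees a fixed relative error below one for all coefficient values. On grids, a matching bound holds already for two-dimensional variables and $p=1$.
\item For scalar variables, we attain any fixed relative error with load $O(\log^5 n)$ on every connected graph, whatever the coefficients.
\end{itemize}
For bounded degrees, $\tau$ is of the order of the treewidth on planar graphs, but it is bounded on expanders, whose treewidth is linear in $n$. So treewidth does not determine the load of exact Gaussian inference.

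Our constructions use R\"acke's tree embedding \cite{racke} and block elimination in the manner of nested dissection \cite{george}. The scalar algorithm alternates elimination with sparsification, an idea taken from Laplacian solvers \cite{klpss}.

\section{Problem Formulation}

Let $\G=(\V,\mathcal E)$ be a graph with $\V=\{1,\dots,n\}$, and let $\mathcal N_i$ be the set of neighbours of node $i$. A {\em cut} is a nonempty proper subset $S\subset\V$. Its complement is $S^c$, and $\partial S$ is the set of edges between $S$ and $S^c$.

Node $i$ has a state $x_i\in\mathbb R^{n_i}$. The self and edge measurements are
\begin{align}
z_i&=A_ix_i+v_i,\\
z_e&=B_{ij}x_i+B_{ji}x_j+v_e,\qquad e=(i,j),
\end{align}
with independent zero-mean Gaussian noises of covariances $R_i>0$ and $R_e>0$. Coefficient matrices may be zero. Stack the measurements as $z=Hx+v$, with noise covariance $R$, and put
\[
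\Psi=H^TR^{-1}H,\qquad \alpha=H^TR^{-1}z .
\]

\begin{assumption}\label{a1}
The graph $\G$ is connected and $n\ge2$.
\end{assumption}
\begin{assumption}\label{a2}
The information matrix $\Psi$ is positive definite.
\end{assumption}

Both assumptions are in force throughout. The WLS estimate is $x^\star=\Psi^{-1}\alpha$, and the error covariance at node $i$ is $(\Psi^{-1})_{ii}$. We write $\|x\|_\Psi^2=x^T\Psi x$.

Fix $\G$ and the dimensions of all states and measurements. A {\em problem} is a choice of coefficients, covariances and measured values satisfying Assumption~\ref{a2}. The {\em data} of node $i$ are $A_i,R_i,z_i$, together with $B_{ij},B_{ji},R_e,z_e$ for each incident edge $e=(i,j)$.

\begin{definition}\label{d1}
A deterministic scheme for $K$ problems is a finite list of transmissions, each of one real number over one edge. Each number sent by node $i$, and each of its final estimates $\hat x_i$, is a semialgebraic function of its data in the $K$ problems and of the numbers it has received. A {\em scheme} is a random choice, independent of the data, among finitely many deterministic schemes. Its {\em load} is
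\[
\frac1K\max_{e\in\mathcal E}\ \mathbb E[\text{number of transmissions over }e].
\]
It is {\em $\varepsilon$-accurate} if, for every outcome of the choice and all $K$-tuples of problems, each estimate satisfies
\begin{equation}\label{acc}
\|\hat x-x^\star\|_\Psi\le\varepsilon\|x^\star\|_\Psi .
\end{equation}
\end{definition}

\begin{rem}
{\rm A function is semialgebraic if its graph is described by finitely many polynomial equations and inequalities. This covers every program with a bounded number of arithmetic operations, roots and comparisons. Some restriction is needed, since otherwise one real number could encode all the data. The norm in (\ref{acc}) measures the error against the covariance of $x^\star$, and $\hat x=0$ attains $\varepsilon=1$.}
\end{rem}

\begin{rem}
{\rm Load is the long-run number of rounds per problem, up to a constant factor. If an edge carries one number per round in each direction, then solving $K$ problems in $T$ rounds gives load at most $2T/K$. Conversely, take a scheme for one problem with load $\lambda$. Distribute a large batch of $K_0$ problems among its outcomes in proportion to their probabilities, so that each edge is used at most $K_0(\lambda+1)$ times. Start one batch in each time slot, and advance every running batch by one transmission per slot. A slot then takes at most $K_0(\lambda+1)$ rounds. Load does not measure the delay of an individual problem.}
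\end{rem}

\begin{definition}\label{d2}
For $\mu:\V\to[0,\infty)$, write $\mu(S)=\sum_{i\in S}\mu(i)$ and $\mu^*(S)=\min\{\mu(S),\mu(S^c)\}$. Call $\mu$ {\em admissible} if $\mu^*(S)\le|\partial S|^2$ for every cut $S$. Define
\[
\tau(\G)=\max_{\mu\ \mathrm{admissible}}\ \max_{S}\ \frac{\mu^*(S)}{|\partial S|}.
\]
\end{definition}

Informally, $\mu$ counts coefficients. At most about $c^2$ of them can be felt through $c$ edges, and $\tau$ is the largest number per edge that may have to cross a cut.

Decreasing $\mu$ preserves admissibility. Hence we may require $\mu(S)=\mu(S^c)$ in the maximum, which is then attained by compactness. Also $\tau(\G)\ge1$: if the smallest cut between two nodes has $c$ edges, give each of them mass $c^2$.

\section{Main Results}

We first give the exact algorithm, then the lower bounds, and finally the algorithm for scalar variables.

All three use an auxiliary tree $\T$ whose leaves are the nodes of $\G$. We speak of {\em vertices} and {\em branches} of $\T$, and of nodes and edges of $\G$. Removing a branch $g$ splits the leaves into two {\em sides} $S$ and $S^c$, and we put $c_g=|\partial S|\ge1$. An {\em embedding} assigns to each vertex a node, its {\em host}, with every leaf hosting itself. It also assigns to each branch $g$ a path $\pi_g$ in $\G$ between the hosts of its ends.

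\begin{lemma}[R\"acke \cite{racke}]\label{lr}
There are $h=O(\log n)$ and $\beta=O(\log^3n)$ with the following property. Every connected graph on $n$ nodes has a tree $\T$, whose paths have at most $h$ vertices, and a random embedding such that
\begin{equation}\label{rk}
\sum_g c_g\Pr[e\in\pi_g]\le\beta\qquad\text{for all }e\in\mathcal E .
\end{equation}
\end{lemma}

See \cite{hhr} for a polynomial-time construction. We take $\beta\ge\log_2n$. We also take every internal vertex to have degree at least three. This is possible because the two branches at a vertex of degree two have the same sides and can be joined.

\medskip\noindent{\bf Exact Distributed WLS Algorithm}

For a cut $S$, let $\Psi_S$ and $\alpha_S$ be the principal submatrix and the subvector indexed by $S$. Define $B_S$ by
\[
B_Sx_S=\mathrm{col}\{R_e^{-1/2}B_{ij}x_i:\ e=(i,j)\in\partial S,\ i\in S\},
\]
using a fixed order of the edges. The block of $\Psi$ between $S$ and $S^c$ is $B_S^TB_{S^c}$. The {\em summary} of $S$ is the pair
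\begin{equation}\label{summ}
\Sigma_S=B_S\Psi_S^{-1}B_S^T,\qquad \xi_S=B_S\Psi_S^{-1}\alpha_S .
\end{equation}
If edge measurements have at most $p$ components, it consists of at most $2p^2|\partial S|^2$ numbers.

Summaries of disjoint sets $S_1,\dots,S_r$ can be {\em merged} into the summary of their union $S\ne\V$. Put $D=\mathrm{diag}\{\Psi_{S_l}\}$, $B=\mathrm{diag}\{B_{S_l}\}$, $\Sigma=\mathrm{diag}\{\Sigma_{S_l}\}$ and $\xi=\mathrm{col}\{\xi_{S_l}\}$. Then $\Psi_S=D+B^TEB$, where the $0$--$1$ matrix $E$ swaps the two blocks of each edge joining two of the sets and is zero elsewhere. We have $\det(I+\Sigma E)=\det\Psi_S/\det D>0$ and $(I+\Sigma E)B=BD^{-1}\Psi_S$. Therefore
\begin{equation}\label{merge}
B\Psi_S^{-1}[\,B^T\ \ \alpha_S\,]=(I+\Sigma E)^{-1}[\,\Sigma\ \ \xi\,].
\end{equation}
Keeping the blocks indexed by $\partial S$ gives $(\Sigma_S,\xi_S)$.

Sending a summary across every branch would be wasteful, because a summary can be much longer than the information from which it is formed. The following weights decide where to merge. For adjacent vertices $s,t$ joined by $g$, put $w(s\to t)=c_g^2$ if $s$ is a leaf, and otherwise
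\begin{equation}\label{w}
w(s\to t)=\min\Big\{c_g^2,\ \sum_{s'\sim s,\ s'\ne t}w(s'\to s)\Big\}.
\end{equation}
Let $N_g=\min\{w(s\to t),w(t\to s)\}$ and $\F=\{g:N_g=c_g^2\}$. Orient each branch $g\notin\F$ in a direction whose weight is $N_g$. The components of $\T-\F$ are called {\em groups}. We show below that each group has exactly one vertex with no outgoing branch, its {\em leader}, and that every leaf is a leader.

\begin{algorithm}[ht]
\caption{Exact Distributed WLS Algorithm}\label{al1}
\begin{itemize}
\item {\bf Initialization:} Draw the embedding, and form $\F$ and the leaders. This uses only $\G$. Each node $i$ computes the summary of $\{i\}$ from its data.
\item {\bf Main loop:} Let $f\in\F$ join two groups. The leader of either group waits for a summary across every other branch of $\F$ at its group. It merges these by (\ref{merge}), including its own summary if it is a leaf. It sends the result along $\T$ to the leader across $f$. Each vertex is simulated by its host, and each branch $g$ by $\pi_g$.
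\item {\bf Output:} Node $i$ merges the summaries it has received into that of $S=\V\setminus\{i\}$, and computes
\begin{align*}
C_i&=(\Psi_{ii}-B_{\{i\}}^T\Sigma_SB_{\{i\}})^{-1},\\
\hat x_i&=C_i(\alpha_i-B_{\{i\}}^T\xi_S).
\end{align*}
\end{itemize}
\end{algorithm}

\begin{theorem}\label{t1}
Suppose that each edge measurement has at most $p$ components. For any state dimensions, Algorithm~\ref{al1} gives $\hat x_i=x_i^\star$ and $C_i=(\Psi^{-1})_{ii}$ for all $i$. Its load is at most $4\beta^3p^2\tau(\G)$.
\end{theorem}

\begin{proof}
If $g$ is oriented from $s$ to $t$, then $w(s\to t)<c_g^2$. So $s$ is not a leaf, and $w(s\to t)$ equals the sum in (\ref{w}). Suppose that $s$ had outgoing branches to both $t_1$ and $t_2$. All weights are positive and $s$ has degree at least three, so
\[
w(s\to t_1)>w(t_2\to s)\ge w(s\to t_2).
\]
The reverse inequality follows in the same way, which is impossible. Thus every vertex has at most one outgoing branch. A group is a tree, so it has exactly one leader, and all its branches point towards that leader. Every leaf is a leader.

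Contracting the groups gives a tree with branch set $\F$. By induction on this tree, the message sent across $f$ is the summary of the sender's side of $f$. The sets whose summaries reach node $i$ partition $\V\setminus\{i\}$. The output formulas are the Schur complement formulas for $\Psi x=\alpha$, so they are exact.

Next we count the traffic. Let $g$ be oriented out of $s$. Every other branch $g'$ at $s$ is in $\F$ or is oriented into $s$, so its weight towards $s$ is $N_{g'}$. Hence $N_g=\sum_{g'}N_{g'}$. By induction, $N_g$ is the sum of $c_f^2$ over those $f\in\F$ whose messages pass through $g$. This is also true for $g\in\F$. Each $f$ has two messages, so at most $4p^2N_g$ numbers cross any branch $g$.

We claim that
\begin{equation}\label{ng}
N_g\le\beta^2\tau(\G)\,c_g .
\end{equation}
Root $\T$ at one end of $g$. By induction on (\ref{w}), we can place mass $N_g$ on the leaves of each side of $g$ so that the mass below every branch $f$ is at most $c_f^2$. Call this mass $\mu$.

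Let $S$ be any cut. For an embedding, let $\mathcal B$ be the set of branches with one host in $S$ and one in $S^c$. The path of such a branch uses an edge of $\partial S$. By (\ref{rk}), some embedding has $\sum_{f\in\mathcal B}c_f\le\beta|\partial S|$. Say the host of the root lies in $S^c$. Then every leaf in $S$ lies below a branch of $\mathcal B$, and
\[
\mu^*(S)\le\mu(S)\le\sum_{f\in\mathcal B}c_f^2\le\beta^2|\partial S|^2 .
\]
Thus $\mu/\beta^2$ is admissible. Evaluating it on a side of $g$ gives (\ref{ng}).

By (\ref{ng}) and (\ref{rk}), the expected traffic on an edge $e$ is at most $\sum_g4p^2N_g\Pr[e\in\pi_g]\le4\beta^3p^2\tau(\G)$.
\end{proof}

\medskip\noindent{\bf Lower Bounds}

We start with a two-party bound in the spirit of \cite{luo}. We need it for arbitrary interaction, for many problems at once, and for answers that are correct only in a limit.

\begin{lemma}\label{l2}
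One party holds $a=(X^1,\dots,X^K)$ and another holds $b=(Y^1,\dots,Y^K)$, where $X^\kappa,Y^\kappa\in\mathbb R^{k\times(2k+1)}$. Both know $\eta\in(0,1)$. Let $\mathcal O$ be the set of $(a,b)$ for which the last $2k$ columns of each $\mathrm{col}\{X^\kappa,Y^\kappa\}$ are independent. Let $u^\kappa$ be the null vector of this matrix with first entry $1$.

The parties exchange real numbers $m_1,\dots,m_J$ in a fixed order. Each is a semialgebraic function of $\eta$, the sender's matrices and the earlier numbers. Suppose that a semialgebraic function $\psi$ of $(\eta,m_1,\dots,m_J)$ tends to $(u^1,\dots,u^K)$ as $\eta\to0$, at every point of $\mathcal O$. Then $J>Kk^2/4$.
\end{lemma}

\begin{proof}
We use Puiseux's theorem with parameters \cite{pawlucki} in the following form. Given finitely many semialgebraic functions $f(y,\eta)$ on a product of an open set and an interval $(0,\eta_0)$, there are a ball $\mathcal O'$ in that set, positive integers $\nu,\rho$ and $\delta>0$ such that each $\theta^\nu f(y,\theta^\rho)$ extends analytically from $\mathcal O'\times(0,\delta)$ to $\mathcal O'\times(-\delta,\delta)$. If $f$ stays bounded as $\eta\to0$ for each $y$, then $f(y,\theta^\rho)$ itself extends, since its negative powers of $\theta$ must vanish.

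{\em Step 1: undetected directions.} Regard $m_{\le j}=(m_1,\dots,m_j)$ and $\psi$ as functions of $(a,b,\eta)$. Pass to a ball and an interval on which they are analytic. For $0\le j\le J$, put
\[
\mathcal P_j=\ker D_am_{\le j},\qquad \mathcal Q_j=\ker D_bm_{\le j},
\]
and let $P_j,Q_j$ be the orthogonal projectors onto these spaces. The projectors and their ranks are semialgebraic. After shrinking again, the ranks are constant, and $P_j$, $Q_j$ and $\psi$ are analytic in $(a,b,\eta^{1/\rho})$ up to $\eta=0$.

Fix $\eta>0$. The inputs producing a given value of $m_{\le j}$ form a product set $\mathcal A\times\mathcal B$. Take $(a,b)$ in it, and consider the level set of $m_{\le j+1}(\cdot,b)$ through $a$. If the second party sends $m_{j+1}$, this set is $\mathcal A$. Otherwise it is the part of $\mathcal A$ on which the first party sends the same number as at $a$. In both cases it does not depend on $b\in\mathcal B$. By the constant rank theorem, its tangent space at $a$ is $\mathcal P_{j+1}$, and the tangent space of $\mathcal B$ at $b$ is $\mathcal Q_j$. This and the symmetric argument give the following facts.
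\begin{itemize}
\item[(i)] The derivative of $P_{j+1}$ with respect to $b$ vanishes on $\mathcal Q_j$. The derivative of $Q_{j+1}$ with respect to $a$ vanishes on $\mathcal P_j$.
\item[(ii)] Both sequences of spaces decrease, and $\mathrm{codim}\,\mathcal P_J+\mathrm{codim}\,\mathcal Q_J\le J$. Indeed, a message changes only its sender's space, by at most one dimension.
\item[(iii)] $D_a\psi$ vanishes on $\mathcal P_J$, and $D_b\psi$ vanishes on $\mathcal Q_J$.
\end{itemize}
By analyticity, (i)--(iii) also hold at $\eta=0$, where $\psi=(u^1,\dots,u^K)$. From now on $\eta=0$.

{\em Step 2: one problem.} Suppose that $J\le Kk^2/4$. Let $\mathcal P_j^\kappa$ and $\mathcal Q_j^\kappa$ be the projections of $\mathcal P_j$ and $\mathcal Q_j$ onto the $\kappa$-th matrix. A subspace lies in the direct sum of its projections. So by (ii), at any given point there is a $\kappa$ for which $\mathcal P_J^\kappa$ and $\mathcal Q_J^\kappa$ both have codimension at most $k^2/4$. Rank is lower semicontinuous, so this remains true on a smaller ball, to which we restrict. It then holds for all $j$. Write $u,X,Y$ for $u^\kappa,X^\kappa,Y^\kappa$.

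For a subspace $\mathcal L\subset\mathbb R^{k\times(2k+1)}$, define
\[
W(\mathcal L)=\mathrm{span}\{v\in\mathbb R^{2k+1}:\dim(\mathcal Lv)\le k/2\}.
\]
Choose a basis $v_1,\dots,v_r$ of $W(\mathcal L)$ from the spanning set. The map $Z\mapsto(Zv_1,\dots,Zv_r)$ is onto $\mathbb R^{kr}$, while the image of $\mathcal L$ has dimension at most $kr/2$. So $\mathrm{codim}\,\mathcal L\ge kr/2$. It follows that every $W(\mathcal P_j^\kappa)$ and $W(\mathcal Q_j^\kappa)$ has dimension at most $k/2$.

{\em Step 3: backward induction.} We show that, throughout the ball,
\begin{equation}\label{ind}
u\in W(\mathcal P_j^\kappa)\cap W(\mathcal Q_j^\kappa),\qquad j=J,\dots,0 .
\end{equation}
Differentiating $Xu=Yu=0$ in any direction gives
\begin{equation}\label{dif}
\dot Xu=-X\dot u,\qquad \dot Yu=-Y\dot u .
\end{equation}
By (iii) and (\ref{dif}), $\mathcal P_J^\kappa u=\mathcal Q_J^\kappa u=\{0\}$. This proves (\ref{ind}) for $j=J$.

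Assume (\ref{ind}) for $j+1$, and take $\dot b\in\mathcal Q_j(a,b)$. Keep $a$ fixed and follow the integral curve through $b$ of the vector field $b'\mapsto Q_j(a,b')\dot b$. By (i), $\mathcal P_{j+1}$ is constant along this curve. So $u$ stays in the fixed subspace $W(\mathcal P_{j+1}^\kappa)$, and $\dot u$ belongs to it. By (\ref{dif}),
\[
\mathcal Q_j^\kappa u\subset Y\,W(\mathcal P_{j+1}^\kappa).
\]
The right side has dimension at most $k/2$, so $u\in W(\mathcal Q_j^\kappa)$. By symmetry, $u\in W(\mathcal P_j^\kappa)$.

Finally, $\mathcal P_0^\kappa$ is the whole matrix space, so $W(\mathcal P_0^\kappa)=\{0\}$. Then (\ref{ind}) contradicts $u_1=1$.
\end{proof}

Next we lay out such a matrix in an arbitrary graph. A {\em line} of a matrix is a row or a column. As in the bramble construction of Grohe and Marx \cite{gm}, we obtain many connected subgraphs by sampling paths from a flow.

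\begin{lemma}\label{l3}
Let $\mu$ be admissible, with $\mu(S)=\mu(S^c)=N\ge1$. Let $p\ge2^{15}\beta$ and $\gamma=p/(384\beta)$. For some $k\ge\max\{31,\gamma\sqrt N/6\}$, the entries of a $2k\times(2k+1)$ matrix can be assigned to nodes so that the following hold.
\begin{itemize}
\item The first $k$ rows are held in $S$, and the others in $S^c$.
\item Each line has a tree in $\G$ containing all nodes that hold its entries.
\item Each edge belongs to at most $p$ of these trees.
\end{itemize}
\end{lemma}

\begin{proof}
Let $q$ be the largest power of two with $q\le\gamma\sqrt N$, and put $k=q/2-1$. Then $q\ge64$, so $k\ge31$ and $k\ge q/3\ge\gamma\sqrt N/6$.

Number the cells of a $q\times q$ array by $0,\dots,q^2-1$, listing its four quadrants one after another, recursively (the Morton order). A run of $m$ consecutive cells lies in two aligned squares of side less than $2\sqrt m$. It therefore meets at most $8\sqrt m$ lines.

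List the leaves of $\T$ in depth-first order. Split $[0,q^2)$ into consecutive half-open intervals of lengths $q^2\mu(i)/N$, for $i\in S$ in this order. Give node $i$ the cells numbered in its interval. The top left $k\times(2k+1)$ block of the array forms the first $k$ rows of the matrix. Treat the other $k$ rows in the same way, using $S^c$ and a second array.

Let $g$ be a branch. One of its sides has mass at most $c_g^2$, and this side is a union of at most two intervals of the leaf order. In each array it receives at most two runs, each with at most $\gamma^2c_g^2+1\le4\gamma^2c_g^2$ cells. So at most $64\gamma c_g$ lines have entries on both sides of $g$.

For each line, take the smallest subtree of $\T$ containing the holders of its entries. Map it into $\G$ by an independent copy of the random embedding, and choose a spanning tree of the image. The number of trees using an edge is a sum of independent indicators. By (\ref{rk}), its mean is at most $64\gamma\beta=p/6$. By Chernoff's bound, it exceeds $p$ with probability at most $2^{-p}$. Since $|\mathcal E|<2^p$, some outcome works for all edges.
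\end{proof}

We can now state the main result.

\begin{theorem}\label{t2}
Let $0\le\varepsilon<1$. The following bounds hold for every $\varepsilon$-accurate scheme, for any number $K$ of problems.
\begin{itemize}
\item Let $\G$ be any connected graph, and let $p\ge2^{15}\beta$. There are dimensions, with $n_i\le p|\mathcal N_i|$ and $p$ components per edge measurement, for which the load is at least $c\,p^2\tau(\G)/\beta^2$. Here $c>0$ is an absolute constant. Thus Algorithm~\ref{al1} is optimal within a factor $O(\beta^5)$.
\item Let $\G$ be the $d$-dimensional grid of side $\ell$, with $d\ge2$. With all $n_i=2$ and scalar edge measurements, the load is at least $\ell/16-O(1)$.
\end{itemize}
\end{theorem}

\begin{proof}
Choose $\mu$ and $S$ with $\mu(S)=\mu(S^c)=N=\tau(\G)|\partial S|$, and apply Lemma~\ref{l3}. Given $M=\mathrm{col}\{X,Y\}$ and $\eta$, we construct a problem.

For each column $l$, every node $i$ of its tree has a coordinate $u_{l,i}$. Every edge $(i,j)$ of that tree measures
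\begin{equation}\label{m1}
u_{l,i}-u_{l,j}.
\end{equation}
For each row $r$ and each edge $(i,j)$ of its tree, node $i$ has a coordinate $y_{r,ij}$ and node $j$ has a coordinate $y_{r,ji}$. The edge measures
\begin{equation}\label{m2}
y_{r,ij}+y_{r,ji}.
\end{equation}
Every node $i$ of the tree of row $r$ has the self measurement
\begin{equation}\label{m3}
\sum_jy_{r,ij}+\sum_{l:\ i\text{ holds }(r,l)}M_{rl}u_{l,i}.
\end{equation}
A node with no coordinate so far gets one, which it measures directly. All these measurements have value $0$ and variance $\eta^2$. Finally, one node $i_1$ in the tree of the first column measures $u_{1,i_1}$, with value $1$ and variance $1$. Pad each edge measurement with zero rows to $p$ components. Then $n_i\le p|\mathcal N_i|$. Only nodes in $S$ have data depending on $X$, and only nodes in $S^c$ have data depending on $Y$.

Suppose that (\ref{m1})--(\ref{m3}) vanish. Then $u_{l,i}$ has a common value $u_l$ on each column tree. Summing (\ref{m3}) over a row tree gives $(Mu)_r=0$. Conversely, if $Mu=0$, then (\ref{m2}) and (\ref{m3}) determine $y$ uniquely, as a flow on a tree with prescribed sources. So if the last $2k$ columns of $M$ are independent, $H$ has full column rank and $Hx=z$ is solvable. Its solution is $x^\star$. It does not depend on $\eta$, it contains the null vector $u$ with $u_1=1$, and $\|x^\star\|_\Psi=1$.

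Let $\hat x$ satisfy (\ref{acc}), and put $\sigma=\hat u_{1,i_1}$. Then $|\sigma-1|\le\varepsilon$, and the other components of $H\hat x$ have norm at most $\eta$. Thus $\|H(\hat x-\sigma x^\star)\|\le\eta$. Since $\sigma\ge1-\varepsilon>0$, we obtain
\begin{equation}\label{lim}
\hat x/\sigma\to x^\star\qquad\text{as }\eta\to0 .
\end{equation}

Run any outcome of the scheme on $K$ such problems. Let one party simulate $S$ and the other simulate $S^c$, and let $J_0$ be the number of transmissions over $\partial S$. At the end, the parties announce one estimate $\hat u_{l,i}$ for each column of each problem, using $i_1$ for the first column. By (\ref{lim}), Lemma~\ref{l2} applies and gives
\begin{equation}\label{j0}
J_0>K(k^2/4-2k-1).
\end{equation}
As $k\ge31$, we have $J_0\ge Kk^2/8\ge K\gamma^2N/288$. Taking expectations and averaging over $\partial S$ shows that the load is at least $\gamma^2\tau(\G)/288$. This proves the first claim.

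For the second claim, put $k=\lfloor(\ell-1)/2\rfloor$ and split the grid into $\ell^{d-2}$ parallel planes. Each plane has its own matrix $M$. For $r\le2k$ and $l\le2k+1$, its node $(r,l)$ has state $(u_{rl},y_{rl})$. Vertical edges measure $u_{rl}-u_{r+1,l}$. The edge between $(r,l-1)$ and $(r,l)$ measures
\[
y_{rl}-y_{r,l-1}-M_{rl}u_{rl}.
\]
The two ends of row $r$ have self measurements $y_{r1}-M_{r1}u_{r1}$ and $y_{r,2k+1}$. Unused nodes measure their states directly, and unused edges have zero coefficients. All these values are $0$, with variance $\eta^2$. In addition, $u_{11}$ is measured with value $1$ and variance $1$.

We use several planes at once, so (\ref{acc}) no longer keeps $\hat u_{11}$ away from zero in every plane. To restore this, let the edges between the nodes $(1,1)$ of adjacent planes measure the difference of their coordinates $u_{11}$, with value $0$ and variance $\eta^2$. Keep the measurement of value $1$ in one plane only. Then $H$ again has full column rank, $Hx^\star=z$ and $\|x^\star\|_\Psi=1$, so (\ref{lim}) holds.

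The cut between rows $k$ and $k+1$ has $\ell^{d-1}$ edges, and it separates the two halves of every matrix. Hence (\ref{j0}) holds with $K\ell^{d-2}$ in place of $K$. The load is at least $(k^2/4-2k-1)/\ell=\ell/16-O(1)$.
\end{proof}

\begin{rem}
{\rm For $\varepsilon>0$, the proof lets some noise variances tend to zero. The bound therefore concerns schemes whose load is independent of the conditioning, as is the case for Algorithm~\ref{al1} and for Gaussian BP on trees. It does not exclude cheaper approximation of well-conditioned problems. For $\varepsilon=0$, the same proof works with all variances equal to one.}
\end{rem}

\medskip\noindent{\bf Scalar Variables}

Now let all $n_i=1$. Call a quadratic form {\em pairwise} if it is a sum of squares of linear forms, each in at most two variables. This is the structure behind the diagonal dominance proved in \cite{yang}.

Minimising a pairwise form over one variable gives a pairwise form. Indeed, write the squares containing that variable $t$ as $(b_lt+f_l)^2$, where $b_l\ne0$ and $f_l$ is a linear form in at most one other variable. By Lagrange's identity,
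\begin{equation}\label{lag}
\min_t\sum_l(b_lt+f_l)^2=\frac{\sum_{l<l'}(b_lf_{l'}-b_{l'}f_l)^2}{\sum_lb_l^2}.
\end{equation}
We also use the theorem of Batson, Spielman and Srivastava \cite{bss}. If $F$ is a sum of squares of linear forms in $r$ variables and $0<\delta\le1$, then some nonnegative combination $G$ of $O(r/\delta^2)$ of these squares satisfies $F\le G\le(1+\delta)F$. The conditions on the weights are semialgebraic, so the weights can be chosen as semialgebraic functions.

Root $\T$ at a leaf. For a vertex $s$, let $S_s$ be the set of leaves at or below $s$. Let $T_s$ be the set of endpoints of the edges leaving $S_s$; it is empty at the root. Let $I_s$ be the set of nodes $j$ for which $s$ is the lowest vertex with $\{j\}\cup\mathcal N_j\subset S_s$. The sets $I_s$ partition $\V$. Moreover, $I_s\cap T_s=\emptyset$, and $T_{s'}\subset I_s\cup T_s$ for each child $s'$ of $s$.

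Assign each edge measurement to one of its endpoints. This gives $x^T\Psi x=\sum_i\phi_i(x)$, where $\phi_i$ is a pairwise form known to node $i$.

\begin{algorithm}[ht]
\caption{Distributed WLS for Scalar Variables}\label{al2}
\begin{itemize}
\item {\bf Initialization:} Draw the embedding. Working towards the root, each vertex $s$ adds the forms received from its children, and $\phi_i$ if $s$ is the leaf $i$. Call the sum $F_s$, and write
\[
F_s=\|x_{I_s}-L_sx_{T_s}\|^2_{\Lambda_s}+\bar F_s(x_{T_s}),
\]
where $\bar F_s=\min_{x_{I_s}}F_s$. The vertex sends its parent a pairwise form $G_s$ with $O(h^2|T_s|)$ squares and $\bar F_s\le G_s\le(1+1/h)\bar F_s$. Set $\hat x=0$.
\item {\bf Main loop:} Neighbours exchange estimates, and node $i$ computes $r_i=(\alpha-\Psi\hat x)_i$.

Working upwards, $s$ adds the linear forms from its children, and $r_ix_i$ if it is the leaf $i$. If the sum is $a_s^Tx_{I_s}+b_s^Tx_{T_s}$, it sends its parent $(L_s^Ta_s+b_s)^Tx_{T_s}$.

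Working downwards, $s$ receives $y_{T_s}$, sets $y_{I_s}=L_sy_{T_s}+\Lambda_s^{-1}a_s$, and sends $y_{T_{s'}}$ to each child $s'$. Node $i$ adds $y_i$ to $\hat x_i$.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{t3}
Let all variables be scalar, and let $0<\varepsilon<1$. On every connected graph, Algorithm~\ref{al2} with $\lceil3\ln(1/\varepsilon)\rceil$ iterations is $\varepsilon$-accurate. Its load is $O(\beta(h^2+\log(1/\varepsilon)))$.
\end{theorem}

\begin{proof}
By (\ref{lag}) and induction, every $\bar F_s$ is pairwise, so $G_s$ exists. Put $D_s=F_s-\bar F_s\ge0$. Let $\Phi_s$ be the sum of $G_s$ and of $D_{s'}$ over all $s'$ at or below $s$. Let $\Phi_s^-$ be the sum of $\Phi_{s'}$ over the children of $s$, plus $\phi_i$ if $s$ is the leaf $i$. Then $\Phi_s-\Phi_s^-=G_s-\bar F_s$ and $\bar F_s\le F_s\le\Phi_s^-$. Hence
\[
\Phi_s^-\le\Phi_s\le(1+1/h)\Phi_s^- .
\]
At the root, $G_s=0$. Define $\tilde\Psi$ by $x^T\tilde\Psi x=\sum_sD_s(x)$. Induction from the leaves gives
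\begin{equation}\label{pre}
\Psi\le\tilde\Psi\le(1+1/h)^h\Psi\le3\Psi .
\end{equation}
The rank of $D_s$ is that of $\Lambda_s$, and $\sum_s|I_s|=n$. Since $\tilde\Psi>0$, every $\Lambda_s$ is invertible.

The upward pass gives $r^Tx=\sum_sa_s^T(x_{I_s}-L_sx_{T_s})$. So the downward pass minimises $\frac12x^T\tilde\Psi x-r^Tx$ term by term, and $y=\tilde\Psi^{-1}r$. Each iteration therefore multiplies the error by $I-\tilde\Psi^{-1}\Psi$. This matrix is self-adjoint for the inner product defined by $\Psi$, and by (\ref{pre}) its eigenvalues lie in $[0,2/3]$. This proves (\ref{acc}).

If $g$ joins $s$ to its parent, then $|T_s|\le2c_g$. A square is described by two indices and two coefficients. Thus $g$ carries $O(h^2c_g)$ numbers in the initialization and $O(c_g)$ in each iteration. The exchange of estimates adds two numbers per edge and iteration. The load bound follows from (\ref{rk}).
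\end{proof}

\begin{rem}
{\rm On a square grid and for fixed $\varepsilon\in(0,1)$, Theorems~\ref{t2} and~\ref{t3} give load $O(\log^5n)$ for scalar states and $\Omega(\sqrt n)$ for states of dimension two. The conjecture in \cite{yang} concerns the convergence of one algorithm and is not decided here. What these bounds show is that no scheme handles vector variables as cheaply as scalar ones.}
\end{rem}

\section{Example}

We evaluate $\tau$ for some common networks. Let $\Delta$ be the maximum degree, $\mathrm{tw}$ the treewidth, and $\chi=\min_{|S|\le n/2}|\partial S|/|S|$ the edge expansion.

\begin{proposition}\label{p1}
The following hold for connected graphs.
\begin{itemize}
\item[(a)] If $\G$ is a tree, then $\tau=1$.
\item[(b)] Always $\tau\le\min\{\Delta^2/\chi,\ \Delta\sqrt n,\ 2\Delta(\mathrm{tw}+1)\}$.
\item[(c)] On the $d$-dimensional grid of side $\ell$, with $d\ge2$, we have $\lfloor\ell/2\rfloor\le\tau\le4d^2\ell$.
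\item[(d)] On planar graphs of bounded degree, $\tau=\Theta(\mathrm{tw})$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Root the tree at a centroid of an admissible $\mu$. The mass below any edge is at most half the total, hence at most $1$. The side of a cut that omits the root lies below the cut edges. So $\mu^*(S)\le|\partial S|$.

(b) Admissibility gives $\mu^*(S)/|\partial S|\le\sqrt{\mu^*(S)}$. If some node has mass above $\Delta^2$, all the others together have mass at most $\Delta^2$. Thus in every case $\mu^*(S)\le\Delta^2\min\{|S|,|S^c|\}$, which gives the first two bounds.

For the third, choose a set $Z$ of at most $\mathrm{tw}+1$ nodes such that every component of $\G-Z$ has at most half the mass. Call these components and the single nodes of $Z$ {\em parts}. If one node has more than half the mass, then $\mu^*(S)\le\Delta^2$. Otherwise $\mu(U)\le|\partial U|^2$ for every part $U$. Since $\sum_U|\partial U|\le2\Delta|Z|$, the total mass is at most $4\Delta^2|Z|^2$.

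(c) The inequality of Bollob\'as and Leader \cite{bl} implies $|\partial S|\ge|S|^{1-1/d}$ for $|S|\le n/2$. Hence $\chi\ge1/\ell$, and $\mu\equiv1$ is admissible. Apply (b) for the upper bound, and use a central coordinate cut for the lower bound.

(d) The upper bound is in (b). By \cite{rst}, $\G$ has an $r\times r$ grid minor with $r=\Omega(\mathrm{tw})$. Since $\tau\ge1$, we may assume $r\ge2$. Put mass $1/16$ on one node in each of the $r^2$ connected sets of the minor. A cut $S$ partitions these nodes, and so induces a partition of the grid. Each grid edge that it cuts yields an edge of $\partial S$, and each edge of $\partial S$ arises at most four times. By the inequality in (c), the mass is admissible. The parts defined in (b) can be collected into a cut with at least a third of the mass on each side and at most $\Delta(\mathrm{tw}+1)$ edges. Hence $\tau\ge r^2/(48\Delta(\mathrm{tw}+1))$.
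\end{proof}

Table~\ref{tab} lists the resulting loads. By (b), the square grid is the most expensive bounded-degree network, up to logarithmic factors. A bounded-degree expander is as cheap as a tree, up to the same factors.

\begin{table}[ht]
\caption{Optimal load for fixed $\varepsilon\in(0,1)$ and bounded degree, up to polylogarithmic factors. The vector column takes $p=\lceil2^{15}\beta\rceil$ and also holds for $\varepsilon=0$.}\label{tab}
\centering
\begin{tabular}{lcc}
\hline
Graph & Scalar & Vector\\
\hline
Tree & $1$ & $1$\\
Planar & $1$ & $\mathrm{tw}$\\
Square grid & $1$ & $n^{1/2}$\\
Cubic grid & $1$ & $n^{1/3}$\\
Expander & $1$ & $1$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We have determined, up to polylogarithmic factors, the load of distributed WLS estimation by semialgebraic schemes on every connected graph, when edge measurements may have $p\ge2^{15}\beta$ components. It is $p^2\tau(\G)$, both for exact estimation and for any nontrivial accuracy guaranteed over all coefficient values. For scalar variables, approximation has polylogarithmic load on every graph. Two questions are left open here. One is whether $\tau(\G)$ remains a lower bound on all graphs for states of a fixed dimension, as it does on grids. The other is how the load for vector variables depends on a given bound on the condition number.

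\begin{thebibliography}{99}
\bibitem{barooah} Barooah, P., \& Hespanha, J. P. (2007). Estimation on graphs from relative measurements. {\it IEEE Control Systems Magazine}, 27(4), 57--74.
\bibitem{marelli} Marelli, D. E., \& Fu, M. (2015). Distributed weighted least-squares estimation with fast convergence for large-scale systems. {\it Automatica}, 51, 27--39.
\bibitem{yang} Yang, Q., Zhang, Z., \& Fu, M. (2020). Distributed weighted least-squares estimation for networked systems with edge measurements. {\it Automatica}, 120, 109091.
\bibitem{weiss} Weiss, Y., \& Freeman, W. T. (2001). Correctness of belief propagation in Gaussian graphical models of arbitrary topology. {\it Neural Computation}, 13(10), 2173--2200.
\bibitem{du} Du, J., Ma, S., Wu, Y.-C., Kar, S., \& Moura, J. M. F. (2018). Convergence analysis of distributed inference with vector-valued Gaussian belief propagation. {\it Journal of Machine Learning Research}, 18. arXiv:1611.02010.
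\bibitem{sui} Marelli, D., Sui, T., Fu, M., \& Sun, X. (2020). Convergence and accuracy analysis for a distributed static state estimator based on Gaussian belief propagation. arXiv:2004.01969.
\bibitem{watanabe} Watanabe, Y. (2026). Gaussian belief propagation and periodic Jacobi matrices on trees: spectral curve, antibound poles, and fixed points. arXiv:2611.29381.
\bibitem{paskin} Paskin, M., Guestrin, C., \& McFadden, J. (2005). A robust architecture for distributed inference in sensor networks. {\it Proc. IPSN}.
\bibitem{sundaram} Sundaram, S., \& Hadjicostis, C. N. (2007). Finite-time distributed consensus in graphs with time-invariant topologies. {\it Proc. American Control Conference}.
\bibitem{forster} Forster, S., Goranci, G., Liu, Y. P., Peng, R., Sun, X., \& Ye, M. (2021). Minor sparsifiers and the distributed Laplacian paradigm. {\it Proc. FOCS}. arXiv:2012.15675.
\bibitem{anag} Anagnostides, I., Lenzen, C., Haeupler, B., Zuzic, G., \& Gouleakis, T. (2023). Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts. {\it Distributed Computing}, 36, 475--499.
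\bibitem{kz} Kyng, R., \& Zhang, P. (2017). Hardness results for structured linear systems. {\it Proc. FOCS}.
\bibitem{abelson} Abelson, H. (1980). Lower bounds on information transfer in distributed computations. {\it Journal of the ACM}, 27(2), 384--392.
\bibitem{luo} Luo, Z.-Q., \& Tsitsiklis, J. N. (1993). On the communication complexity of distributed algebraic computation. {\it Journal of the ACM}, 40(5), 1019--1047.
\bibitem{racke} R\"acke, H. (2002). Minimizing congestion in general networks. {\it Proc. FOCS}, 43--52.
\bibitem{george} George, A. (1973). Nested dissection of a regular finite element mesh. {\it SIAM J. Numerical Analysis}, 10(2), 345--363.
\bibitem{klpss} Kyng, R., Lee, Y. T., Peng, R., Sachdeva, S., \& Spielman, D. A. (2016). Sparsified Cholesky and multigrid solvers for connection Laplacians. {\it Proc. STOC}.
\bibitem{hhr} Harrelson, C., Hildrum, K., \& Rao, S. (2003). A polynomial-time tree decomposition to minimize congestion. {\it Proc. SPAA}, 34--43.
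\bibitem{pawlucki} Paw{\l}ucki, W. (1984). Le th\'eor\`eme de Puiseux pour une application sous-analytique. {\it Bull. Polish Acad. Sci. Math.}, 32, 555--560.
\bibitem{gm} Grohe, M., \& Marx, D. (2009). On tree width, bramble size, and expansion. {\it J. Combinatorial Theory B}, 99(1), 218--228.
\bibitem{bss} Batson, J., Spielman, D. A., \& Srivastava, N. (2012). Twice-Ramanujan sparsifiers. {\it SIAM J. Computing}, 41(6), 1704--1721.
\bibitem{bl} Bollob\'as, B., \& Leader, I. (1991). Edge-isoperimetric inequalities in the grid. {\it Combinatorica}, 11(4), 299--314.
\bibitem{rst} Robertson, N., Seymour, P., \& Thomas, R. (1994). Quickly excluding a planar graph. {\it J. Combinatorial Theory B}, 62(2), 323--348.
\end{thebibliography}
\end{document}
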